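# On the Step Size of Simultaneous Minimum Entropy Extraction: Sharp Global Bounds and Attracting Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter determines how far the local step size bounds of Cruces-Alvarez, Cichocki, and Amari for the simultaneous extraction of $P$ sources can be made global. We study the natural gradient algorithm for the minimum entropy criterion, with exact expectations and re-orthonormalization. The sources have bounded sixth moments and Fisher information at most $J$, so steps of order $1/J$ are locally stable for every $P$. For equal weights, large $J$, and sufficiently many sources, we prove that the threshold for ascent from every point is, in the worst case, of order $1/J$ for $P\le J$, $1/\sqrt{PJ}$ for $J\le P\le J^2$, and $J^{-3/2}$ for $P\ge J^2$. We also find its order for arbitrary weights. The extremal examples mix noisy binary sources according to a finite geometry. When $P/J$ is also large, they have attracting cycles at steps far below the local bound.**

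***Index Terms*—Block designs, Fisher information, independent component analysis, simultaneous blind signal extraction, stability.**

## I. Introduction

SIMULTANEOUS blind extraction seeks $P$ of the $N$ independent sources in a mixture. Cruces-Alvarez, Cichocki, and Amari [1] gave weighted contrasts for this task. Extending [2], they also found the step sizes for which the natural gradient algorithm of [3] is locally stable. Their bounds involve only one or two sources at a time and do not deteriorate as $P$ grows. Since a blind algorithm seldom starts near a solution, we ask whether steps of the same order are safe everywhere.

Let $\mathbf S=[S_1,\dots,S_N]^T$ have independent components of zero mean and unit variance. After prewhitening, the outputs are $\mathbf Y=\mathbf G\mathbf S$, where the $P\times N$ global transfer matrix has rows $g_i^T$ and satisfies $\mathbf G\mathbf G^T=\mathbf I_P$. A variable $Y$ with density $p$ has entropy $h(Y)$, score $\varphi=-p'/p$, and Fisher information $\mathcal I(Y)=E[\varphi(Y)^2]$. We fix $M\ge15$ and assume

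$$\mathcal I(S_j)\le J,\qquad E[S_j^6]\le M,\qquad j=1,\dots,N.\tag{1}$$

Necessarily $J\ge1$. For weights $1=d_1\ge\dots\ge d_P>0$, ascending the minimum entropy contrast of [1] means decreasing

$$f(\mathbf G)=\sum_{i=1}^Pd_iH(g_i),\qquad H(u)=h(u^T\mathbf S).$$

Put $r(u)=E[\varphi(Y)\mathbf S]$, where $\varphi$ is the score of $Y=u^T\mathbf S$. Let $\mathbf R$ have rows $r(g_i)^T$, and let $\mathbf D=\mathrm{diag}(d_i)$. The algorithm is

$$\boldsymbol\Delta=\mathbf D\mathbf R-\mathbf G\mathbf R^T\mathbf D\mathbf G,\quad \tilde{\mathbf G}=\mathbf G-\mu\boldsymbol\Delta,\quad \mathbf G^+=(\tilde{\mathbf G}\tilde{\mathbf G}^T)^{-1/2}\tilde{\mathbf G}.\tag{2}$$

This is [1, Eq. (16)] followed by symmetric orthonormalization, which preserves the constraint and leaves the linearization in [1] unchanged. For $1<P<N$, the local stability condition of [1] is

$$\mu<\min_{i\ne j}\frac{2}{\kappa_i+\kappa_j},\qquad \kappa_i=d_i(\mathcal I(S_i)-1)>0,\tag{3}$$

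where $i,j$ range over the extracted sources. In particular, it permits every $\mu\le1/J$.

Define the *ascent threshold* $\mu^*$ as the supremum of those $\bar\mu$ such that $f(\mathbf G^+)\le f(\mathbf G)$ for all $0<\mu<\bar\mu$, all $\mathbf G$, and all sources satisfying (1). Set

$$m=\min\{P,\lfloor J^2\rfloor\},\qquad \bar d=\Big(\sum_{i\le m}d_i^2\Big)^{1/2},\qquad L=J+\bar d\sqrt J.$$

Theorems 1 and 2 show that, for large $J$ and $N\ge P+5J^2$,

$$c/L\le\mu^*\le C/L.\tag{4}$$

Theorem 3 shows that, for equal weights and large $P/J$, convergence itself can fail at steps of this order.

The closest earlier estimate that we know is due to Goyal and Shetty [4]. For one output of sub-Gaussian data with added Gaussian noise, they give a polynomial bound on the Lipschitz constant of the entropy gradient, without assuming independent components. Vrins, Pham, and Verleysen [5] showed that coinciding modes of noisy discrete sources create mixing minima of the entropy of one output. We use such coincidences in many outputs at once. Two-valued orthogonal matrices built from projective planes appear in [6] as local maxima of the entrywise 1-norm, and period-two orbits of gradient descent are studied in [7]. To our knowledge, neither side of (4) was known.

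We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $e_j$ for the coordinate vectors. The positive constants $c,C$ may change between lines. They, and the constants in $O(\cdot)$, depend only on $M$.

## II. Step Sizes That Guarantee Ascent

We begin with a version of the usual descent argument on manifolds [8].

*Lemma 1:* Suppose that, for some $K\ge0$ and all unit vectors $u,w$,

$$H(w)\le H(u)+r(u)^T(w-u)+\tfrac K2|w-u|^2.\tag{5}$$

Then $f(\mathbf G^+)\le f(\mathbf G)-\frac\mu2\big[1-\mu(K+\|\mathbf D\mathbf R\|)\big]|\boldsymbol\Delta|^2$.

*Proof:* Write $\boldsymbol\Delta=\boldsymbol\Omega\mathbf G+\mathbf E$, where $\boldsymbol\Omega=\mathbf D\mathbf R\mathbf G^T-\mathbf G\mathbf R^T\mathbf D$ and $\mathbf E=\mathbf D\mathbf R(\mathbf I-\mathbf G^T\mathbf G)$. Then

$$\langle\mathbf D\mathbf R,\boldsymbol\Delta\rangle=\tfrac12|\boldsymbol\Omega|^2+|\mathbf E|^2\ge\tfrac12|\boldsymbol\Delta|^2.$$

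Since $\tilde{\mathbf G}\tilde{\mathbf G}^T=\mathbf I+\mu^2\boldsymbol\Delta\boldsymbol\Delta^T$, the matrix $\mathbf G^+$ is the Euclidean projection of $\tilde{\mathbf G}$ onto the convex set $\{\|\cdot\|\le1\}$. Hence $|\mathbf G^+-\mathbf G|\le\mu|\boldsymbol\Delta|$. Moreover, the nuclear norm of $\mathbf G^+-\tilde{\mathbf G}$ is

$$\mathrm{trace}\{(\mathbf I+\mu^2\boldsymbol\Delta\boldsymbol\Delta^T)^{1/2}-\mathbf I\}\le\tfrac12\mu^2|\boldsymbol\Delta|^2.$$

Summing (5) over the rows with weights $d_i$ gives the claim. □

Call a source *smooth* if it has an independent nondegenerate Gaussian summand. For smooth sources and a unit vector $u$, the density $p$ of $Y=u^T\mathbf S$ is smooth and positive. Also, $|\log p|$ grows at most quadratically, and each $(p^{(l)}/p)(Y)$ has all moments. These facts justify the differentiations and integrations by parts below.

With $V=z^T\mathbf S$, the first two $t$-derivatives of the density of $Y+tV$ at $t=0$ are $-(pE[V|y])'$ and $(pE[V^2|y])''$. This gives a form of Pham's expansion [9]: $\nabla H=r$ and

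$$H''(u)[z,z]=E[V^2\varphi'(Y)]-\int\frac{\big((pE[V|y])'\big)^2}{p}\,dy.\tag{6}$$

For an index set $A$, let $u_A$ be the restriction of $u$ to $A$. If $u_A\neq0$, put $\xi_A=|u_A|^{-2}\sum_{j\in A}u_j\varphi_{S_j}(S_j)$. Whenever $U$ depends only on sources outside $A$, integration by parts gives

$$E[U\phi'(Y)]=E[U\xi_A\phi(Y)],\qquad E[\xi_A^2]\le J/|u_A|^2\tag{7}$$

for test functions $\phi$. Taking all indices yields Stam's bound $\mathcal I(Y)\le J$ [10]. By Bessel's inequality, $|r(u)|\le\sqrt J$.

*Lemma 2:* For smooth sources satisfying (1), inequality (5) holds with $K=CJ$.

*Proof:* If $z$ and $z'$ vanish on a set $A$ with $|u_A|^2\ge1/5$, then (7), independence, and $E[(z^T\mathbf S)^4]\le C|z|^4$ give

$$\big|E[(z^T\mathbf S)(z'^T\mathbf S)\varphi'(Y)]\big|\le CJ|z||z'|.\tag{8}$$

Suppose all $u_j^2<1/5$. Partition the indices greedily into three sets, each with $|u_A|^2\ge1/5$, and split $z$ accordingly. Any two pieces vanish on a common set, so (6) and (8) give $H''(u)[z,z]\le CJ|z|^2$.

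Otherwise, say $u_1^2\ge1/5$. Write $z=\alpha u+z'$ with $z'_1=0$, so that $|z'|\le4|z|$. The identity $H(tu)=H(u)+\log|t|$ implies

$$H''[z,z]=H''[z',z']-2\alpha r^Tz'-\alpha^2\le H''[z',z']+(r^Tz')^2\le CJ|z|^2.$$

If $|w-u|\le1$, we obtain (5) by integrating along the chord, on which the squared norm is at least $3/4$. If $|w-u|>1$, it follows from $|r|\le\sqrt J$ and the bound $0\le\frac12\log(2\pi e)-H\le\frac12\log J$ on the unit sphere [10]. □

Thus the curvature of each single output is at most $CJ$, and any loss must come from $\|\mathbf D\mathbf R\|$. To bound this norm, we use the extra smoothness of convolutions of densities with finite Fisher information (cf. [11]) and a fourth-root estimate of the type in [12].

*Lemma 3:* For smooth sources satisfying (1) and $|u|=1$,

$$r_j(u)=(\mathcal I(Y)+\epsilon_j)u_j,\qquad \sum_j\epsilon_j^2\le CJ^3.$$

If all $u_j^2<1/5$, then also $|\epsilon_j|\le CJ^{3/2}|u_j|$.

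*Proof:* If $u_j=0$, then $r_j=0$, and we set $\epsilon_j=0$. Fix $j$ with $u_j\ne0$. Let $Y_0=Y-u_jS_j$, and suppose that the remaining indices are split into sets $A,A'$ with $u_A,u_{A'}\neq0$. The density $p_0$ of $Y_0$ satisfies $(p_0''/p_0)(Y_0)=E[\xi_A\xi_{A'}|Y_0]$, so

$$K_2:=\int\frac{(p_0'')^2}{p_0}\le\frac{J^2}{|u_A|^2|u_{A'}|^2}.$$

Integration by parts gives $\int (p_0')^4/p_0^3=\frac32\int(p_0')^2p_0''/p_0^2$. By Cauchy–Schwarz, this integral is at most $9K_2/4$. Consequently $a=p_0^{1/2}$ and $b=p_0^{1/4}$ satisfy $\int(a'')^2\le K_2$ and $\int(b')^4\le K_2$.

Write $a_t=a(\cdot+t)$, and similarly for $b$. The Taylor remainder of $p_0$ is

$$\eta_t:=p_0(\cdot+t)-p_0-tp_0'=(a_t-a)^2+2a(a_t-a-ta').$$

Since $(a_t-a)^4\le8(b_t-b)^4(a_t^2+a^2)$, we get

$$\int\frac{\eta_t^2}{a_t^2+a^2}\le16\int(b_t-b)^4+8\int(a_t-a-ta')^2\le Ct^4K_2.\tag{9}$$

Let $S,S'$ be independent copies of $S_j$, and put $\chi(y)=E[Sp_0(y-u_jS)]$. Then

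$$r_j=\int\varphi\chi,\qquad u_j\epsilon_j=\int\varphi\,(\chi+u_jp').$$

Zero mean and unit variance give

$$\chi(y)+u_jp'(y)=E\big[S\,\eta_{u_j(S'-S)}(y-u_jS')\big].$$

Apply Cauchy–Schwarz with the weight $p_0(y-u_jS)+p_0(y-u_jS')$, whose mean is $2p(y)$. By (9),

$$\int\frac{(\chi+u_jp')^2}{p}\le Cu_j^4K_2\,E[S^2(S-S')^4].$$

Therefore

$$|\epsilon_j|\le\frac{CJ^{3/2}|u_j|}{|u_A||u_{A'}|}.\tag{10}$$

If all $u_j^2<1/5$, we can choose both sets with squared norm at least $1/5$, which proves both claims.

Otherwise, order the coordinates by decreasing modulus, so that $u_1^2\ge1/5$, and let $s^2=1-u_1^2$. For $j\ge3$, take $A=\{1\}$. Then $|u_{A'}|^2\ge s^2/2$, and (10) gives $\sum_{j\ge3}\epsilon_j^2\le CJ^3$. Next, $|\epsilon_1|\le J+\sqrt{5J}$. For $j=2$, write $\chi=E[S(p_0(y-u_2S)-p_0(y-u_2S'))]$. Then

$$\int\frac{\chi^2}p\le4E\Big[S^2\!\int\big(a(y-u_2S)-a(y-u_2S')\big)^2dy\Big]\le Cu_2^2\,\mathcal I(Y_0).$$

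As $\mathcal I(Y_0)\le5J$, we obtain $|\epsilon_2|\le CJ$. □

*Theorem 1:* Under (1), for all $P\le N$, all weights, all $\mathbf G$, and $0<\mu\le c/L$,

$$f(\mathbf G^+)\le f(\mathbf G)-\tfrac\mu4|\boldsymbol\Delta|^2.$$

In particular, $\boldsymbol\Delta\to0$ along every orbit of (2).

*Proof:* First let the sources be smooth. Lemma 3 gives $\mathbf R=\mathrm{diag}(\mathcal I(Y_i))\mathbf G+[\epsilon_{ij}G_{ij}]$. The columns of $\mathbf G$ have norm at most one, so for unit vectors $x,w$,

$$\Big|\sum_{i,j}x_i\epsilon_{ij}G_{ij}w_j\Big|^2\le\sum_{i,j}x_i^2\epsilon_{ij}^2\;\sum_{i,j}G_{ij}^2w_j^2\le CJ^3.$$

Thus $\|\mathbf R\|\le CJ^{3/2}$. The first $m$ rows of $\mathbf D\mathbf R$ have Frobenius norm at most $\bar d\sqrt J$. If further rows exist, then $m=\lfloor J^2\rfloor$, and their operator norm is at most $Cd_mJ^{3/2}\le C\bar d\sqrt J$. Hence

$$\|\mathbf D\mathbf R\|\le C\bar d\sqrt J.\tag{11}$$

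For general sources, replace $S_j$ by $\sqrt{1-t}\,S_j+\sqrt t\,W_j$, with independent standard Gaussian $W_j$. This preserves (1), up to a constant factor in $M$. It suffices to show that $H(u)$ and $r(u)$ converge as $t\to0$, for then (5) and (11) pass to the limit.

Convergence of $H$ follows from de Bruijn's identity and the bound on Fisher information. For $r$, write

$$r_j=-2\int(\chi/\sqrt p)(\sqrt p)',\qquad \chi=pE[S_j|y].$$

The source densities converge in $L^1((1+s^2)ds)$, so $p$, $\chi$, and $pE[S_j^2|y]$ converge in $L^1$. Since $\chi^2/p\le pE[S_j^2|y]$, generalized dominated convergence shows that $\chi/\sqrt p$ converges in $L^2$. The derivatives $(\sqrt p)'$ are bounded in $L^2$ and converge weakly. Hence $r_j$ converges.

Lemma 1 now gives the inequality. The last claim follows because $f$ is bounded below. □

## III. A Mixture Built From a Finite Geometry

In Sections III and IV, $J$ exceeds a sufficiently large absolute constant $J_0$, and

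$$S_j=\rho B_j+\sigma W_j,\qquad \sigma^2=1/J,\qquad \rho^2=1-\sigma^2.\tag{12}$$

The $B_j$ are uniform signs, the $W_j$ are standard Gaussian, and all are independent. These sources satisfy (1) with $M=15$. The score of any output obeys

$$\varphi'(y)=J-J^2\rho^2\,\mathrm{Var}(u^T\mathbf B\mid Y=y).\tag{13}$$

The error in estimating $B_1$ from $S_1$ is exponentially small in $J$, so $\mathcal I(S_1)/J\to1$.

*Lemma 4:* For the sources (12), the $l$th derivative of $H$ has norm at most $CJ^{l/2}$ for $1\le l\le4$ and $1/2\le|u|\le2$. For $|u|=1$, we have $E[\varphi'(Y)^2]\le CJ^2$.

*Proof:* Put $\bar H(w)=h(w^T\mathbf B+W_1)$, so that

$$H(u)=\log(\sigma|u|)+\bar H\big(\rho u/(\sigma|u|)\big).$$

Let $\phi$ be the standard Gaussian density and $\mathrm{He}_l$ the Hermite polynomials. For a unit vector $z$, define

$$p_{a,l}(y)=E\big[(z^T\mathbf B)^a(\mathrm{He}_l\phi)(y-(w+tz)^T\mathbf B)\big].$$

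Then $\partial_tp_{a,l}=p_{a+1,l+1}$ and $\partial_t\bar H(w+tz)=\int p_{1,0}p_{0,1}/p_{0,0}$. Each $t$-derivative of $\bar H$ is therefore a fixed linear combination of expectations of products of ratios $p_{a,l}/p_{0,0}$. These ratios are conditional expectations of $(z^T\mathbf B)^a\mathrm{He}_l(W_1)$. By Jensen's and Khintchine's inequalities, their moments are bounded independently of $N,w,z$.

Hölder's inequality, polarization, and the chain rule give the first claim. The second follows from $\sigma^2\varphi'(\sigma y)=(p_{0,1}/p_{0,0})^2-p_{0,2}/p_{0,0}$, evaluated at $w=\rho u/\sigma$ and $t=0$. □

In particular, on the unit sphere $r$ is $CJ$-Lipschitz, and the first-order Taylor remainder of $H$ has modulus at most $CJ|w-u|^2$.

Let $q$ be the power of two with $J\le q<2J$. For each $k\in\{2,4,\dots,q\}\cup\{q+1\}$, the projective plane over the field with $q$ elements contains a set of

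$$n=(k-1)(q+1)+1$$

points that meets every line in $0$ or $k$ points. For $k<q$ this is Denniston's theorem [13]. For $k=q$ take the complement of a line, and for $k=q+1$ the whole plane. We call these values of $n$ *admissible*. They run from $q+2$ to $q^2+q+1$, with consecutive ratios at most 3.

Let $\mathbf T$ be the $n\times b$ incidence matrix between such a set and the lines that meet it. Its row sums are $q+1$, its column sums are $k$, and $\mathbf T\mathbf T^T=q\mathbf I+\mathbf 1\mathbf 1^T$. Counting incidences gives $q^2/2\le b\le q^2+q+1$.

The vectors $x=\mathbf 1_n/\sqrt n$ and $v=\mathbf 1_b/\sqrt b$ are singular vectors of $\mathbf T$ with singular value $\sqrt{n+q}$. All other singular values equal $\sqrt q$. Thus

$$\mathbf G_0=\delta\mathbf T-\beta\mathbf 1_n\mathbf 1_b^T,\qquad\delta=q^{-1/2},\qquad\beta=\delta\,\frac{\sqrt{n+q}-\sqrt q}{\sqrt{nb}}$$

is semi-orthogonal, with $\mathbf G_0v=x$ and $\mathbf G_0^Tx=v$. Since $n\ge q$,

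$$(\sqrt2-1)\delta\le\beta\sqrt b\le\delta,\qquad\beta\le CJ^{-3/2}.\tag{14}$$

Apart from noise, each output of $\mathbf G_0$ is an odd multiple of $\rho\delta$ plus the common shift $-\rho\beta\sum_jB_j$. Although the outputs are uncorrelated, they are all displaced from a lattice by the same amount. The next lemma shows that their entropy gradients share a large common component.

*Lemma 5:* Let $g$ be a row of $\mathbf G_0$, and pad $g$ and $v$ with any number of zeros. There are $\lambda\in[0,2]$ and $\gamma\in[c\sqrt J,2\sqrt J]$, the same for all rows, such that

$$r(g)=\lambda g-\gamma v.\tag{15}$$

Moreover, for all $z\perp g$,

$$H''(g)[z,z]-\lambda|z|^2\ge cJ|z|^2-CJ(v^Tz)^2.\tag{16}$$

*Proof:* The nonzero entries of $g$ form two classes: $q+1$ entries equal $\delta-\beta$, and $b-q-1$ equal $-\beta$. Let $Y=g^T\mathbf S$ and $\nu=\pi/(\rho(\delta-\beta))$, which is of order $\sqrt J$. By (14),

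$$|E\cos\nu Y|=|\cos(\rho\beta\nu)|^{b-q-1}e^{-\sigma^2\nu^2/2}\ge c.$$

Since $\nu E\cos\nu Y=E[\varphi(Y)\sin\nu Y]$, it follows that $\mathcal I(Y)\ge cJ$.

Permutations within each class and sign changes of padded coordinates preserve both $g$ and the law of $\mathbf S$. Their common fixed space is $\mathcal F=\mathrm{span}\{g,v\}$. Hence $r(g)$ and $E[\mathbf S|Y]$ lie in $\mathcal F$, and the Hessian preserves $\mathcal F$ and $\mathcal F^\perp$. This gives the form (15). The coefficients are common to all rows, because the rows are permutations of one another.

From $g^Tv=n^{-1/2}$, $|r|\le\sqrt J$, and $g^Tr=1$, we obtain $\gamma^2(1-1/n)\le J$ and $|\lambda-1|=|\gamma|/\sqrt n\le1$. At a coordinate with $g_j=-\beta$, Lemma 3 and (14) give $r_j=-\beta(\mathcal I(Y)+O(1))$. Comparison with (15) yields

$$\gamma=\beta\sqrt b\,\big(\mathcal I(Y)+O(1)\big)\ge c\sqrt J.$$

Now let $z\in\mathcal F^\perp$, so that $z$ sums to zero on each class. Then $E[z^T\mathbf S|Y]=0$, and $z^T\mathbf W$ is independent of $(\mathbf B,Y)$. By (6),

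$$H''(g)[z,z]=\mathcal I(Y)|z|^2+\rho^2\sum_{j\ne l}z_jz_lE[B_jB_l\varphi'(Y)].$$

Terms with a padded index vanish, and the terms between the two classes sum to zero. Within a class $A$, the expectations have a common value $\alpha$, and the terms sum to $-\alpha|z_A|^2$. Bessel's inequality and Lemma 4 give $\binom{|A|}2\alpha^2\le CJ^2$. As $|A|>J$, we have $|\alpha|\le C$. Hence $H''(g)[z,z]\ge cJ|z|^2$ on $\mathcal F^\perp$.

Finally, the component in $\mathcal F$ of any $z\perp g$ has squared norm $(v^Tz)^2/(1-1/n)$. Applying Lemma 4 to this component proves (16). □

## IV. Stability Analysis Below the Local Bound

We first show that Theorem 1 is sharp for every choice of weights.

*Theorem 2:* Let $J\ge J_0$ and $N\ge P+5J^2$. For the sources (12) and any weights, there are a step $0<\mu\le C/L$ and a semi-orthogonal $\mathbf G$ with $f(\mathbf G^+)>f(\mathbf G)$. Hence (4) holds.

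*Proof:* Let $C_0$ be a large constant. Suppose first that $\bar d\le C_0\sqrt J$, so that $L\le(1+C_0)J$. Take the rows $e_1\cos\theta+e_N\sin\theta,e_2,\dots,e_P$, and let $F(\theta)$ be the value of $f$. This function is even, with $F''(0)=\mathcal I(S_1)-1\ge cJ$. One step replaces $\theta$ by $\theta-\arctan(\mu F'(\theta))$. For $\mu=3/F''(0)$ this is $-2\theta+o(\theta)$, so $f$ increases for small $\theta\ne0$.

Now suppose $\bar d>C_0\sqrt J$. Then $q+2\le m\le q^2$, so some admissible $n$ lies in $[m/3,m]$. Set $\mathbf G_*=[\mathrm{diag}(\mathbf G_0,\mathbf I_{P-n}),\mathbf 0]$. The assumption on $N$ ensures that its last column is zero. Pad $x$ and $v$ with zeros, and put

$$d=[d_1,\dots,d_n,0,\dots,0]^T,\qquad y=d/|d|,\qquad\tau=\gamma|d|.$$

Since $|d|^2\ge\bar d^2/3$, we have $\tau\ge cL\ge cC_0J$.

By (15) and $r(e_j)=e_j$, we have $\mathbf D\mathbf R=\boldsymbol\Lambda\mathbf G_*-\tau yv^T$ at $\mathbf G_*$, where $\boldsymbol\Lambda$ is diagonal with entries in $[0,2]$. Consider a semi-orthogonal $\mathbf G$ with $|\mathbf G-\mathbf G_*|\le5$. Its rows are unit vectors, so $|\langle\boldsymbol\Lambda\mathbf G_*,\mathbf G-\mathbf G_*\rangle|\le25$. Also, a term $\boldsymbol\Lambda\mathbf G$ in $\mathbf D\mathbf R$ contributes nothing to $\boldsymbol\Delta$. Lemma 4 therefore gives

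$$f(\mathbf G)=f(\mathbf G_*)-\tau y^T(\mathbf G-\mathbf G_*)v+O(J),\tag{17}$$

$$\big|\boldsymbol\Delta+\tau(yv^T-\mathbf Gvy^T\mathbf G)\big|\le CJ.\tag{18}$$

Let $\mathbf O$ be the plane rotation taking $x$ to $y$. Since $x^Ty\ge0$, we have $|\mathbf O-\mathbf I|\le2$. The matrices

$$\mathbf G(\theta)=\mathbf O\mathbf G_*+y\big((\cos\theta-1)v+e_N\sin\theta\big)^T$$

are semi-orthogonal, lie within distance 4 of $\mathbf G_*$, and satisfy $\mathbf G(\theta)v=y\cos\theta$. On this curve, (18) reads $|\boldsymbol\Delta-\tau\sin\theta\,\mathbf G'(\theta)|\le CJ$.

Choose $\mu=4/\tau$ and $\theta=\arcsin(1/4)$. The orthonormalization of $\mathbf G(\theta)-\mathbf G'(\theta)$ is $\mathbf G(\theta-\pi/4)$. The projection used in Lemma 1 is nonexpansive, so

$$|\mathbf G(\theta)^+-\mathbf G(\theta-\pi/4)|\le CJ/\tau\le1.$$

By (17), the step increases $f$ by at least

$$\tau\big(\cos\theta-\cos(\theta-\pi/4)\big)-CJ\ge\tau/10-CJ.$$

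This is positive when $C_0$ is large. □

A single bad step need not prevent convergence. Two copies of the design, however, give a permanent oscillation.

*Theorem 3:* There is an absolute constant $C_1$ with the following property. Take the sources (12), with $J\ge J_0$, $\mathbf D=\mathbf I$, $P\ge C_1J$, and $N\ge\max\{P,18J^2\}$. Then there is $\mu_0\in[c/L,C/L]$ such that:

1) for every $\mu>\mu_0$, algorithm (2) has an orbit of exact period two;
2) for every $\mu$ in some interval $(\mu_0,\mu_1)$, it has an attracting orbit of period two. This orbit persists under sufficiently small changes of the weights, including changes to $d_1>\dots>d_P$.

*Proof:* Choose the largest admissible $n\le P/2$, and set

$$\mathbf G_*=[\mathrm{diag}(\mathbf G_0,\mathbf G_0,\mathbf I_{P-2n}),\mathbf 0].$$

If $k=q+1$, the blocks occupy exactly $P$ columns. Otherwise $P<2(q^2+q+1)$, and they occupy at most $18J^2$ columns. Since $n$ is of order $\min\{P,J^2\}$, the number $\tau=\gamma\sqrt n$ is of order $L$. We can make $\tau/J$ as large as required by increasing $C_1$ and $J_0$.

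Let $x_1,x_2$ and $v_1,v_2$ be the copies of $x$ and $v$ in the two blocks, and put

$$\boldsymbol\Pi=x_1x_1^T+x_2x_2^T,\qquad\boldsymbol\Omega_0=x_1x_2^T-x_2x_1^T,\qquad\mathbf G(\theta)=e^{\theta\boldsymbol\Omega_0}\mathbf G_*.$$

We first show that this circle is invariant. A row of its first block is

$$u(\theta)=g+n^{-1/2}\big((\cos\theta-1)v_1+v_2\sin\theta\big).$$

By symmetry, $r(u)=a_0u+a_1v_1+a_2v_2$, with coefficients depending only on $\theta$. The rows of the second block obey the same formulas with $(v_1,v_2)$ replaced by $(v_2,-v_1)$. Thus

$$\mathbf R=\mathrm{diag}(a_0\mathbf I_{2n},\mathbf I_{P-2n})\mathbf G(\theta)+\sqrt n(a_1\boldsymbol\Pi+a_2\boldsymbol\Omega_0)\mathbf G_*.$$

This has the form $(\boldsymbol\Sigma+t\boldsymbol\Omega_0)\mathbf G(\theta)$ with $\boldsymbol\Sigma$ symmetric. Writing $F(\theta)=f(\mathbf G(\theta))$, we get $\boldsymbol\Delta=2t\boldsymbol\Omega_0\mathbf G(\theta)$ and $F'(\theta)=2t$. So (2) acts on the circle exactly as

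$$\Theta(\theta)=\theta-\arctan(\mu F'(\theta)).$$

The function $F=2nH(u(\theta))+\text{constant}$ is even. By (15), $\sqrt n\,v_1^Tr(g)=\lambda-\tau$. In the chain rule, a derivative of $H$ of order $l\in\{2,3,4\}$ contributes $O(n(J/n)^{l/2})=O(J)$. Hence

$$F''(0)=2\tau+O(J),\qquad F^{(4)}(0)=-2\tau+O(J).\tag{19}$$

Define $\mu_0=2/F''(0)$. For $\mu>\mu_0$, the function $\mu F'(\theta)-\tan2\theta$ is positive for small $\theta>0$ and tends to $-\infty$ as $\theta\uparrow\pi/4$. At a zero we have $\Theta(\pm\theta)=\mp\theta$, which proves 1).

For 2), put $\varepsilon=\mu F''(0)-2$. Then

$$-\Theta(\theta)=(1+\varepsilon)\theta-A(\mu)\theta^3+\cdots,\qquad A(\mu_0)=\frac83-\frac{F^{(4)}(0)}{3F''(0)}>0.$$

For small $\varepsilon>0$, there is thus a cycle with $\theta^2\sim\varepsilon/A(\mu_0)$. Its multiplier along the circle is $1-4\varepsilon+o(\varepsilon)$.

It remains to control the other directions. Write a tangent vector at $\mathbf G_*$ as $\mathbf Z=\boldsymbol\Omega\mathbf G_*+\mathbf E$, with $\boldsymbol\Omega$ skew and $\mathbf E\mathbf G_*^T=\mathbf 0$. The field $\boldsymbol\Delta$ is the gradient of $f$ in the canonical metric $|\mathbf Z|_c^2=\frac12|\boldsymbol\Omega|^2+|\mathbf E|^2$ [14]. The linearization of (2) at the fixed point $\mathbf G_*$ is therefore $\mathbf I-\mu\mathcal H$, where $\mathcal H$ represents the Hessian in this metric.

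At $\mathbf G_*$ we have $\mathbf R=(\mathrm{diag}(\lambda_i)-\tau\boldsymbol\Pi)\mathbf G_*$, with $\lambda_i=\lambda$ in the design blocks and $\lambda_i=1$ elsewhere. Differentiating the constraint twice gives the Hessian form

$$Q(\mathbf Z)=\sum_i\big(H''(g_i)[z_i,z_i]-\lambda_i|z_i|^2\big)+\tau\sum_{a=1}^2|\mathbf Z^Tx_a|^2,$$

where $z_i\perp g_i$ are the rows of $\mathbf Z$.

Outside the design blocks, the $i$th summand is $(\mathcal I(S_1)-1)|z_i|^2$. Inside them we use (16). Since $|\mathbf Zv_a|=|\boldsymbol\Omega x_a|\le|\mathbf Z^Tx_a|$, the last term of $Q$ absorbs the negative terms in (16) when $\tau/J$ is large. Hence $Q\ge cJ|\mathbf Z|^2$.

On the hyperplane $x_1^T\boldsymbol\Omega x_2=0$, we have $\sum_a|\mathbf Z^Tx_a|^2\le|\mathbf Z|_c^2$. There, Lemma 4 gives $Q\le(\tau+CJ)|\mathbf Z|_c^2$. By the min–max principle, at most one eigenvalue of $\mathcal H$ exceeds $\tau+CJ$. By (19), the eigenvalue $F''(0)$ of the invariant circle does exceed it.

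Consequently $\mathbf I-\mu_0\mathcal H$ has the simple eigenvalue $-1$, and all its other eigenvalues lie in $(-1,1)$. By continuity, the other multipliers of the cycle stay inside the unit disk for small $\varepsilon$. The cycle is thus hyperbolic and attracting, and it persists by the implicit function theorem. □

The case $P=N\ge18J^2$ is included. Complete separation can therefore oscillate forever at a step of order $J^{-3/2}$, although every separating solution is locally stable for all steps up to $1/J$.

## V. Comparison With the Local Bounds

Table I summarizes (4) for equal weights.

**TABLE I.** Orders of the ascent threshold ($\mathbf D=\mathbf I$, $J\ge J_0$, $N\ge P+5J^2$)

| Number of outputs | $\mu^*$ | Loss relative to $1/J$ |
|---|---|---|
| $P\le J$ | $J^{-1}$ | $1$ |
| $J\le P\le J^2$ | $(PJ)^{-1/2}$ | $\sqrt{P/J}$ |
| $P\ge J^2$ | $J^{-3/2}$ | $\sqrt J$ |

Lemma 1 also gives explicit constants in two cases where little is lost.

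*Corollary 1:* The contrast never decreases in either of the following cases.

1) The entropy index is used on the sources (12), and $\mu\le1/(J+\sqrt{PJ})$.
2) The cumulant index $\psi_C=\sum_{l>2}\frac{\omega_l}{l\alpha_l}|C_Y^l|^{\alpha_l}$ of [1] is used with its activation function, and $\mu\le1/\sum_ll\omega_lc_l^{\alpha_l}$. Here the sum is finite, $\omega_l\ge0$, $\alpha_l\ge1$, $C^l$ denotes the $l$th cumulant, and $c_l=\max_j|C^l_{S_j}|<\infty$.

*Proof:* For 1), let $p$ be the density of $u^T\mathbf S$. Gibbs' inequality gives $H(w)\le-E\log p(w^T\mathbf S)$, and (13) gives $\varphi'\le J$. Thus (5) holds with $K=J$, while $\|\mathbf D\mathbf R\|\le\sqrt{PJ}$.

For 2), apply Lemma 1 with $-\psi_C$ in place of $H$. The polynomial $C_Y^l=\sum_jC^l_{S_j}u_j^l$ has Hessian norm at most $l(l-1)c_l$ on the unit ball. By convexity of $|\cdot|^{\alpha_l}$, we may take $K=\sum_l(l-1)\omega_lc_l^{\alpha_l}$. Entrywise powers of $\mathbf G$ have operator norm at most one, so $\|\mathbf D\mathbf R\|\le\sum_l\omega_lc_l^{\alpha_l}$. □

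For equal weights and $2\le P=o(J)$, the first bound is asymptotic to the local bound $1/(\mathcal I(S_1)-1)$, including its constant. For a single cumulant order $l$, the second is within a factor $2l$ of the local bound at the ordered solution, for every $P$. The loss in Table I therefore does not occur for that index.

## VI. Conclusion

Under (1), for large $J$ and sufficiently many sources, we have determined the ascent threshold of minimum entropy extraction up to constants, for every $P$ and all weights. With equal weights, the local step size $1/J$ has the correct global order only while $P=O(J)$. Beyond that range it is too large by a factor that grows to order $\sqrt J$, and noisy binary sources produce attracting cycles.

These are worst-case results for exact expectations. The attracting cycles lie near a spurious maximum of the contrast, and we do not estimate the chance of reaching them from a random start. The constants in the examples are not optimized and require very large $J$. We do not know whether the sixth moment in (1) can be lowered.
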